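\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\AER}{\forall\exists\mathbb{R}}
\newcommand{\ee}{\mathbf{e}}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\NAE}{NAE}

\title{Universality and $\AER$-completeness for low nonnegative rank completion of positive partial matrices}
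\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the patterns of observed entries on which every partial matrix with positive entries has a completion of nonnegative rank at most $r$. We prove that for every fixed $r\geq2$, recognizing these patterns is complete for $\AER$, the class defined by the universal existential theory of the reals. The same is true with ``almost every'' in place of ``every'', and also if one considers only the positive partial matrices that have a real completion of rank at most $r$. For fixed $r\geq3$, it remains true if one considers only those that have a nonnegative completion of rank at most $r$. Unless the polynomial hierarchy collapses, none of these classes of patterns can therefore be characterized by efficiently checkable certificates or obstructions. The results follow from a universality theorem. For every $r\geq2$, each subset of an open unit cube that is defined by strict polynomial inequalities with integer coefficients is the image, under a monomial map, of the set of noncompletable positive partial matrices on some pattern.
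\end{abstract}

\section{Introduction}\label{sec:intro}

The \textit{nonnegative rank} of a matrix $M\in\R_{\geq0}^{p\times q}$ is the least $r$ such that $M$ is a sum of $r$ nonnegative matrices of rank one. A \textit{pattern} is a set $E\subseteq[p]\times[q]$ of observed positions, and a \textit{partial matrix} is an element $M_E\in\R^E$. This paper is about the extent to which the pattern alone guarantees a completion of nonnegative rank at most $r$.

Such completions are sought when incomplete data, such as ratings or pixel intensities, is modeled as a superposition of a few nonnegative components~\cite{XYWZ12,TG24}. Kubjas and Mets\"alampi~\cite{KM26} began their geometric study. They asked when a nonnegative rank-$r$ completion exists, whether a rank-$r$ completion implies its existence, and whether a rank-$r$ completion with nonnegative entries does. For partial matrices with positive entries, these questions lead to the following properties of a pattern $E$. We call $M_E$ \textit{$r$-completable} if it has a completion of nonnegative rank at most $r$.
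\begin{enumerate}
\item[(P1)] Every positive $M_E$ is $r$-completable.
\item[(P2)] Almost every positive $M_E$ is $r$-completable.
\item[(P3)] Every positive $M_E$ with a real completion of rank at most $r$ is $r$-completable.
\item[(P4)] Every positive $M_E$ with a nonnegative completion of rank at most $r$ is $r$-completable.
\end{enumerate}

For the usual rank over $\mathbb{C}$, the counterpart of (P2) is well behaved. It is independence in an algebraic matroid, and it can be tested by computing the rank of a Jacobian at a random point~\cite{SC10,KTT15}. In rank one the independent patterns are the forests~\cite{CJRW89}. In rank two, Bernstein~\cite{Ber17} showed that they are the bipartite graphs with an acyclic orientation that has no alternating closed trail. Real completions are studied in~\cite{BBS20}.

For nonnegative rank, the first cases are treated in~\cite{KM26}. There it is shown that (P3) always holds for $r=1$, while (P4) always holds for $r\leq2$ by a theorem of Cohen and Rothblum~\cite{CR93}. That paper also classifies the $3\times3$ patterns with the analogue of (P3) for $r=2$ in which zero entries are allowed, and it gives $4\times4$ patterns on which (P4) fails for $r=3$. It compares this classification with the results on generic completability above. One may then hope for a combinatorial description of the good patterns of all sizes.

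Our first main result is that, for positive entries, no efficiently checkable description is to be expected. For every fixed $r\geq2$, each of (P1), (P2) and (P3) is $\AER$-complete, and so is (P4) for every fixed $r\geq3$ (Theorem~\ref{thm:hard}). Thus these properties of a bipartite graph are as hard to decide as arbitrary sentences $\forall x\,\exists y\,\psi(x,y)$ over the reals. Table~\ref{table} shows that the bounds on $r$ are the best possible. The hardness holds on patterns for which the real completion of generic data only requires solving linear systems, so it is caused entirely by nonnegativity.

Our second main result is a universality theorem for the set of positive partial matrices that are not $r$-completable (Theorem~\ref{thm:univ}). For $r\geq2$, any subset of an open cube given by strict integer polynomial inequalities is a monomial image of such a set (Corollary~\ref{cor:open}). The set can also have interior points and yet be doubly exponentially thin (Example~\ref{ex:thin}).

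\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
Property & $r=1$ & $r=2$ & fixed $r\geq3$\\
\hline
(P1), (P2) & forests \cite{CJRW89,KM26} & $\AER$-complete & $\AER$-complete\\
\hline
(P3) & all patterns \cite{KM26} & $\AER$-complete & $\AER$-complete\\
\hline
(P4) & all patterns \cite{KM26} & all patterns \cite{CR93} & $\AER$-complete\\
\hline
\end{tabular}
\caption{Recognizing the patterns with properties (P1)--(P4). The completeness statements are Theorem~\ref{thm:hard}.}
\label{table}
\end{table}

Earlier hardness results for completion and factorization concern a given matrix. Peeters~\cite{Pee96} reduced graph coloring to rank-three completion. Shitov proved $\exists\R$-completeness of real rank-three completion~\cite{Shi16b} and a universality theorem, in the spirit of Mn\"ev~\cite{Mne88}, for nonnegative factorizations~\cite{Shi16a}. A constrained nonnegative Gram problem in rank two is treated in~\cite{Maj26}. Known $\AER$-complete problems include surjectivity of rational maps~\cite{BC09} and the Hausdorff distance of semialgebraic sets~\cite{JKM24,SS24}. Closest to our setting is the work of Dobbins, Kleist, Miltzow and Rz\k{a}\.zewski~\cite{DKMR}. They conjectured that area-universality of plane graphs is $\AER$-complete, and proved this for variants in which some of the areas are prescribed in the input.

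The main obstacle in our problem is that nothing can be prescribed. The input contains no numbers, and every entry is universally quantified. We overcome this by making the pattern check its own entries. A factorization can either solve a system of inequalities whose coefficients are read from the entries, or certify that one of these coefficients is on the wrong side of its intended value. To arrange this we color each entry by the rank-one term that dominates it, an idea from the tropical approach to secant varieties~\cite{Dra08,Ber17}. Our gadgets for copying colors play the role of the signal senders of Ramsey theory~\cite{BEL76}.

The constructions use positivity of the observed entries. We do not determine the complexity of the variants in which zero entries are allowed (Question~\ref{q:zeros}).

The paper is organized as follows. Section~\ref{sec:background} introduces shares and colors and recalls the class $\AER$. In Section~\ref{sec:main} we state the two main theorems and deduce the first from the second. In Section~\ref{sec:colors} we build patterns that force a choice among given restrictions on colors. In Section~\ref{sec:poly} we encode polynomials by such restrictions and prove the universality theorem.

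\textbf{Notation and conventions.} We identify a pattern with a bipartite graph whose vertices are the rows and columns and whose edges are the observed entries. \textit{Data} on a graph means a positive partial matrix $m=(m_e)$ with this pattern. A graph is \textit{$r$-degenerate} if its vertices can be deleted one by one so that each has degree at most $r$ when it is deleted. We write $\ee_1,\dots,\ee_r$ for the unit vectors of $\R^r$ and $a^k$ for the $k$th coordinate of a vector $a$. From now on $r\geq2$ is fixed.

\section{Background}\label{sec:background}

In this section we fix our language for factorizations (Section~\ref{sec:shares}) and state the one result from complexity theory that we need (Section~\ref{sec:class}).

\subsection{Shares and colors}\label{sec:shares}

A \textit{factorization} of data $m$ assigns a vector $a_v\in\R^r_{\geq0}$ to every vertex so that $\langle a_u,a_v\rangle=m_{uv}$ for every edge $uv$. It exists if and only if $m$ is $r$-completable. It is \textit{positive} if all coordinates are positive.

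\begin{remark}\label{rem:positive}
If no data in an open set has a positive factorization, then no data in this set has any factorization. Indeed, adding a small constant to all coordinates of a factorization changes the data only slightly.
\end{remark}

\begin{definition}
The \textit{$k$th share} of an edge $uv$ is $\sh_k(uv)=a_u^ka_v^k/m_{uv}$. An edge $e$ is \textit{$\eta$-colored $k$} if $\sh_k(e)>1-\eta$. If this holds with $\eta=1/2$, we say that $e$ \textit{has color $k$}.
\end{definition}

The shares of an edge add up to one, so an edge has at most one color. Given a positive vector at one end of an edge, any positive shares with sum one are realized by a positive vector at the other end.

An edge of a directed path or cycle $P$ is \textit{forward} if it is traversed from its row to its column, and \textit{backward} otherwise. The \textit{weight} of $P$ is the Laurent monomial
\[
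w(P)=\prod_{e\text{ forward}}m_e\Big/\prod_{e\text{ backward}}m_e .
\]
For positive vectors, put $\varphi_k(v)=a_v^k$ if $v$ is a row and $\varphi_k(v)=1/a_v^k$ if $v$ is a column. If $P$ goes from $s$ to $t$, its \textit{$k$th slack} is
\[
\gamma_k(P)=\frac{\varphi_k(s)}{w(P)\,\varphi_k(t)}.
\]
The slack depends only on the data and on the vectors at the two ends. It is multiplicative under concatenation, and it equals $1/w(P)$ for a cycle. An edge with row $u$ and column $v$ satisfies $\varphi_k(u)/\varphi_k(v)=m_{uv}\sh_k(uv)$. Hence in every positive factorization
\begin{equation}\label{eq:slack}
\gamma_k(P)=\prod_{e\text{ forward}}\sh_k(e)\Big/\prod_{e\text{ backward}}\sh_k(e)\ \geq\prod_{e\text{ forward}}\sh_k(e).
\end{equation}
In particular, if all forward edges of a cycle $C$ can be $\eta$-colored $k$ for arbitrarily small $\eta$, then $w(C)\leq1$. This is how a factorization will certify an inequality between entries.

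\subsection{The class \texorpdfstring{$\AER$}{forall-exists-R}}\label{sec:class}

The class $\AER$ consists of the decision problems that reduce in polynomial time to the truth of a sentence $\forall x\in\R^{\ell}\ \exists y\in\R^{\ell'}\ \psi(x,y)$, where $\psi$ is a Boolean combination of polynomial equations and inequalities with integer coefficients. It contains both $\exists\R$ and the class $\Pi_2^p$ of the polynomial hierarchy.

Polynomials are given as lists of terms, with coefficients in binary and exponents in unary. For $f\in\mathbb{Z}[x_1,\dots,x_\ell,y_1,\dots,y_{\ell'}]$ define the compact set
\[
Z_f=\{x\in[0,1]^\ell : f(x,y)=0\text{ for some }y\in[0,1]^{\ell'}\}.
\]

\begin{theorem}[{Schaefer and \v{S}tefankovi\v{c} \cite[Corollary 1.3 and Section 2.3]{SS24}}]\label{thm:ss}
Deciding whether $Z_f=[0,1]^\ell$ is $\AER$-complete.
\end{theorem}

The cited corollary bounds all quantifiers by closed intervals and allows $\psi$ to be built from non-strict inequalities without negation. The form above is obtained by introducing slack variables and one variable for each subterm. These variables are bounded by numbers of polynomial bit length, so they can be rescaled to $[0,1]$.

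\section{Hardness and universality}\label{sec:main}

In this section we state our main results and derive all of them from Theorem~\ref{thm:univ}, whose proof occupies the rest of the paper.

\begin{theorem}\label{thm:hard}
For every fixed $r\geq2$, it is $\AER$-complete to decide whether a pattern has property \textup{(P1)}, and likewise for \textup{(P2)} and for \textup{(P3)}. For every fixed $r\geq3$, the same is true for \textup{(P4)}. All four problems remain $\AER$-complete for $r$-degenerate patterns.
\end{theorem}

On an $r$-degenerate pattern, almost every partial matrix has a real completion of rank at most $r$. It is found by choosing the vectors $a_v\in\R^r$ one at a time, each subject to at most $r$ linear equations~\cite{BBS20}.

\begin{theorem}\label{thm:univ}
Fix $r\geq2$. From an integer polynomial $f(x,y)$ with $x=(x_1,\dots,x_\ell)$ one can compute in polynomial time an $r$-degenerate pattern $E$ and a map $\xi\colon\R^E_{>0}\to\R^\ell_{>0}$, whose coordinates are Laurent monomials, such that the following hold.
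\begin{enumerate}
\item If a positive $M_E$ is not $r$-completable, then $\xi(M_E)\in[0,1]^\ell\setminus Z_f$.
\item For every $x\in(0,1)^\ell\setminus Z_f$ there is a real matrix $M$ of rank at most $r$ such that $M_E$ is positive, $\xi(M_E)=x$, and no partial matrix in some neighborhood of $M_E$ is $r$-completable. If $r\geq3$, then $M$ can be chosen with all entries positive.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Properties (P1), (P3) and (P4) are $\forall\exists$ sentences of polynomial length in the entries of the factors. The $r$-completable partial matrices form a semialgebraic set, so (P2) holds if and only if this set is dense in $\R^E_{>0}$. This is again a $\forall\exists$ sentence.

For hardness, apply Theorem~\ref{thm:univ} to an instance $f$ of Theorem~\ref{thm:ss}. If $Z_f=[0,1]^\ell$, then (P1) holds by item 1, and (P1) implies the other three properties. Otherwise the compact set $Z_f$ misses a point of $(0,1)^\ell$. Then item 2 shows that (P1), (P2) and (P3) fail, and that (P4) fails if $r\geq3$.
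\end{proof}

Since $\Pi_2^p\subseteq\AER$, we get the following contrast with Bernstein's theorem.

\begin{corollary}
Unless the polynomial hierarchy collapses, none of the problems in Theorem~\ref{thm:hard} belongs to $\mathrm{NP}$ or to $\mathrm{coNP}$.
\end{corollary}

\begin{corollary}\label{cor:open}
Let $r\geq2$, and let $\Omega\subseteq(0,1)^\ell$ be a finite union of sets defined by finitely many strict polynomial inequalities with integer coefficients. There are a pattern $E$ and a Laurent monomial map $\xi$ such that
\[
\Omega=\{\xi(M_E): M_E\in\R^E_{>0}\text{ is not $r$-completable}\}.
\]
\end{corollary}

\begin{proof}
Write $\Omega=\bigcup_i\bigcap_j\{h_{ij}>0\}$, and let the integer $L$ bound all $|h_{ij}|$ on $[0,1]^\ell$. For $f=\sum_i\prod_j(h_{ij}(x)+Ly_{ij})^2$ we have $Z_f=[0,1]^\ell\setminus\Omega$. Now apply Theorem~\ref{thm:univ}.
\end{proof}

\begin{example}\label{ex:thin}
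Let $\ell=1$ and
\[
f=(2y_0-1)^2+\sum_{j=0}^{n-1}(y_{j+1}-y_j^2)^2+\big((2x-1)^2-y_n^2-y_{n+1}\big)^2.
\]
Then $[0,1]\setminus Z_f$ is the interval $|2x-1|<2^{-2^n}$. We obtain a pattern of size polynomial in $n$ on which a nonempty open set of positive partial matrices is not $r$-completable. Nevertheless, every positive $M_E$ with $|2\xi(M_E)-1|\geq2^{-2^n}$ is $r$-completable.
\end{example}

\section{Forcing colors}\label{sec:colors}

The main result of this section is Proposition~\ref{prop:modes}. It enlarges a pattern so that a factorization must obey one of several given restrictions on its shares, and may choose which one. We first extend factorizations along paths (Section~\ref{sec:paths}) and construct gadgets (Section~\ref{sec:gadgets}). Each gadget restricts the colors for suitable data, while the intended colors can be realized for all data.

\subsection{Paths}\label{sec:paths}

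\begin{lemma}\label{lem:perturb}
Let $a$ be a factorization that is positive on a set $S$ of vertices. Suppose that the other vertices can be ordered so that, for each of them $v$, the vectors of the neighbors of $v$ that lie in $S$ or precede $v$ are linearly independent when restricted to the support of $a_v$. Then $a$ is a limit of positive factorizations of the same data that agree with $a$ on $S$.
\end{lemma}

\begin{proof}
Treat the vertices in the given order. At $v$, replace the zero coordinates by $\tau>0$, and correct the other coordinates so that the equations with the earlier neighbors hold. By induction the vectors of these neighbors tend to the original ones as $\tau\to0$. By linear independence, the correction therefore exists for small $\tau$ and can be chosen to tend to zero.
\end{proof}

\begin{lemma}\label{lem:path}
Let $P=v_0\cdots v_L$ be a directed path with data and with positive vectors at $v_0$ and $v_L$. Prescribe a color for each forward edge, and assume one of the following.
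\begin{enumerate}
\item For some $1\leq j\leq L-4$, the edges $v_jv_{j+1}$ and $v_{j+2}v_{j+3}$ are forward and have different prescribed colors.
\item All prescribed colors equal $k$, some $v_j$ with $2\leq j<L$ is a column, and $\gamma_k(P)>1$.
\end{enumerate}
Then for every $\eta>0$ the two vectors extend to a positive factorization on $P$ in which the forward edges are $\eta$-colored as prescribed. In particular, if $L\geq6$ and no colors are prescribed, then a positive extension always exists.
\end{lemma}

\begin{proof}
In case 1, let $k\neq k'$ be the two colors. Working inwards from both ends, choose positive vectors up to $v_{j-1}$ and down to $v_{j+4}$ that give the prescribed colors. At $v_j$ and $v_{j+3}$ put the multiples of $\ee_k$ and $\ee_{k'}$ that satisfy the edges $v_{j-1}v_j$ and $v_{j+3}v_{j+4}$. The two forward edges now determine the $k$th coordinate at $v_{j+1}$ and the $k'$th coordinate at $v_{j+2}$. Give all other coordinates of these two vectors a common positive value. As $k\neq k'$, their inner product takes every positive value, so the middle edge can be satisfied. Apply Lemma~\ref{lem:perturb} with the order $v_j,v_{j+3},v_{j+1},v_{j+2}$.

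In case 2, choose positive vectors up to $v_{j-2}$ and down to $v_{j+1}$ so that the edges passed have $k$th share close to one. At $v_{j-1}$ put the multiple of $\ee_k$ that satisfies $v_{j-2}v_{j-1}$. If the shares are close enough to one, the remaining path $v_{j-1}v_jv_{j+1}$ still has $k$th slack greater than one. Its first edge determines $a^k_{v_j}$, and the condition on the slack says that $a^k_{v_j}a^k_{v_{j+1}}<m_{v_jv_{j+1}}$. So its second edge can be satisfied with positive values of the other coordinates of $a_{v_j}$. Apply Lemma~\ref{lem:perturb} with the order $v_{j-1},v_j$.

For the last statement, prescribe colors so that case 1 holds with $j=1$ or $j=2$.
\end{proof}

\subsection{Frames, wires and clauses}\label{sec:gadgets}

Let $hu_1,\dots,hu_r$ be distinct edges at a vertex $h$. A \textit{frame} on these edges consists of $r$ new vertices $g_1,\dots,g_r$, called \textit{guards}, each adjacent to all of $u_1,\dots,u_r$. Data on the frame is \textit{$\delta$-sharp} if
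\[
\frac{m_{g_ju_i}}{m_{hu_i}}<\delta\,\frac{m_{g_ju_j}}{m_{hu_j}}\qquad\text{for all }i\neq j.
\]
We always assume that $0<\delta<1/(3r^2)$.

\begin{lemma}\label{lem:frame}
\begin{enumerate}
\item In a positive factorization of $\delta$-sharp data, the edges $hu_1,\dots,hu_r$ are $\frac13$-colored with $r$ different colors.
\item For any data there are $\eta>0$ and $K_0>1$ with the following property. Every positive factorization on the edges $hu_i$ in which they are $\eta$-colored with different colors extends positively to the guards, with $1/K_0\leq a_{g_j}^k/a_h^k\leq K_0$ for all $j,k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $c_i=a_{u_i}/m_{hu_i}$. For each $j$ choose $k=k(j)$ with $a_{g_j}^kc_j^k\geq\langle a_{g_j},c_j\rangle/r$. Sharpness gives $c_i^k<r\delta\,c_j^k$ for all $i\neq j$. Thus $j$ is the unique index maximizing $c_i^k$, and $j\mapsto k(j)$ is a permutation. Moreover $\sh_k(hu_i)=a_h^kc_i^k<r\delta$ for $i\neq j$. Hence $\sh_{k(i)}(hu_i)>1-r^2\delta>2/3$.

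For item 2, write $a_{g_j}^k=\zeta_ka_h^k$. The equations at $g_j$ become
\[
\sum_k\sh_k(hu_i)\,\zeta_k=m_{g_ju_i}/m_{hu_i},\qquad i\in[r].
\]
For small $\eta$ the matrix of this system is close to a permutation matrix. Its solution is then close to a permutation of the positive right-hand side.
\end{proof}

A \textit{joint} of two edges $e,e'$ at a vertex $h$ consists of $r-1$ new neighbors of $h$, called \textit{pendants}, and two frames. One frame is on $e$ and the $r-1$ new edges, and the other is on $e'$ and the same new edges. If both frames are $\delta$-sharp, then $e$ and $e'$ have the same color.

Let $e$ and $e'$ be disjoint edges with rows $s$ and $t$. A \textit{wire} from $e$ to $e'$ has a new row $h$, new columns $c_1,\dots,c_r$, and the edges
\[
sc_1,\dots,sc_{r-1},\qquad hc_1,\dots,hc_r,\qquad tc_r.
\]
In addition it has a frame on $e,sc_1,\dots,sc_{r-1}$, a frame on $hc_1,\dots,hc_r$, a joint of the two listed edges at each $c_i$, and a joint of $tc_r$ and $e'$. Data on a wire is \textit{$\delta$-sharp} if it is so on all of its frames.

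\begin{lemma}\label{lem:wire}
\begin{enumerate}
\item In a positive factorization of $\delta$-sharp data, $e$ and $e'$ are $\frac13$-colored with the same color.
\item For any data there is $\eta>0$ such that every positive factorization on $e$ and $e'$ in which both are $\eta$-colored $k$ extends positively to the wire.
\item For any data and any $K>1$ there is $K'>1$ with the following property. Suppose that, in item 2, all coordinates of $a_s$ and $a_t$ are at most $K$, and all of them except possibly $a_s^k$ are at least $1/K$. Then the vectors of all new columns can be chosen in $[1/K',K']^r$.
\end{enumerate}
\end{lemma}

\begin{proof}
The edges $sc_i$ with $i<r$ have the $r-1$ colors different from that of $e$, and so do the edges $hc_i$ with $i<r$. Hence $hc_r$ has the color of $e$, and so do $tc_r$ and $e'$. This proves item 1.

For item 2, let $\eta$ be small enough for Lemma~\ref{lem:frame}(2) in every frame of the wire. List the colors as $l_1,\dots,l_r$ with $l_r=k$. Put
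\[
a_{c_i}=\alpha_i\ee_{l_i}+\tau(1,\dots,1),
\]
where $\alpha_i$ is chosen to satisfy the edge from $c_i$ to $s$ or $t$. As $\tau\to0$, each $\alpha_i$ has a positive limit. The $r$ equations for $a_h$ then tend to a permuted diagonal system with a positive solution. So for small $\tau>0$ all these vectors are positive and both edges at $c_i$ are $\eta$-colored $l_i$. Give the pendants of each joint vectors of the same form, using the $r-1$ colors that are missing at that joint. Lemma~\ref{lem:frame}(2) supplies the guards.

In computing $a_{c_i}$ and the pendants at $t$, we divide only by coordinates of $a_t$ and by $a_s^l$ with $l\neq k$. Under the hypothesis of item 3, the limits above are therefore uniform, and $\tau$ can be fixed in terms of $K$ and the data. This bounds the coordinates of these columns from above and below. The only other new columns are the guards of the frames at the $c_i$, and they are bounded by Lemma~\ref{lem:frame}(2).
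\end{proof}

Let $e$ be an edge with row $s$ and column $t$, and let $b_1,\dots,b_n$ be further edges, where $n\geq1$. The \textit{clause} $\NAE(e;b_1,\dots,b_n)$ consists of a new directed path $P$ of length $2n+1$ from $t$ to $s$, together with a wire from $b_i$ to the $i$th forward edge of $P$ for each $i$. The first and last edges of $P$ are backward. The path $P$ and the edge $e$ form a directed cycle $C$ in which $e$ is forward. Data on the clause is \textit{$\delta$-sharp} if it is so on the wires and $w(C)>1/\delta$.

\begin{lemma}\label{lem:clause}
\begin{enumerate}
\item If all $b_i$ have color $k$ in a positive factorization of $\delta$-sharp data, then $\sh_k(e)<2^n\delta$.
\item For any data there is $\eta>0$ with the following property. Consider a positive factorization on $e,b_1,\dots,b_n$ in which every $b_i$ is $\eta$-colored. It extends positively to the clause if the colors of the $b_i$ are not all equal, and also if they all equal $k$ and $\sh_k(e)<\eta$.
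\end{enumerate}
\end{lemma}

\begin{proof}
In item 1, all forward edges of $P$ have color $k$ by Lemma~\ref{lem:wire}(1). Then~\eqref{eq:slack} gives $2^{-n}\sh_k(e)\leq1/w(C)<\delta$.

For item 2, take $\eta<1/w(C)$ small enough for Lemma~\ref{lem:wire}(2) in all $n$ wires. Prescribe for the $i$th forward edge of $P$ the color of $b_i$. If the colors are not all equal, case 1 of Lemma~\ref{lem:path} applies. Otherwise $\gamma_k(P)=1/(w(C)\sh_k(e))>1$, and case 2 applies with $j=2$. After extending to $P$, extend to the wires.
\end{proof}

\subsection{Modes}\label{sec:modes}

\begin{definition}
A \textit{mode} on a graph is a set $F$ of pairs $(e,k)$, where $e$ is an edge and $k\in[r]$. We say that $F$ \textit{forbids} the color $k$ on $e$. A positive factorization \textit{$\varepsilon$-respects} $F$ if $\sh_k(e)<\varepsilon$ for all $(e,k)\in F$. Data is \textit{$F$-feasible} if for every $\varepsilon>0$ it has a positive factorization that $\varepsilon$-respects $F$.
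\end{definition}

\begin{proposition}\label{prop:modes}
From an $r$-degenerate pattern $G_0$ and modes $F_1,\dots,F_N$ on it, $N\geq1$, one can compute in polynomial time an $r$-degenerate pattern $G\supseteq G_0$ such that the following hold.
\begin{enumerate}
\item Data on $G$ has a positive factorization whenever its restriction to $G_0$ is $F_i$-feasible for some $i$.
\item Let $m^0$ be data on $G_0$ that has a positive factorization. Suppose that there are $\varepsilon>0$ and a neighborhood $\mathcal{O}$ of $m^0$ such that no data in $\mathcal{O}$ has a positive factorization that $\varepsilon$-respects one of the $F_i$. Then $m^0$ extends to data $m$ on $G$ such that no data near $m$ has a factorization, and $m$ has a real completion of rank at most $r$. If $r\geq3$, this completion can be chosen positive.
\end{enumerate}
\end{proposition}

\begin{proof}
\textit{Construction.} Add pairwise disjoint new edges $\rho_k$ and $b_{i,k}$ for $0\leq i\leq N$ and $k\in[r]$. We call them \textit{control edges}. Then add the following clauses:
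\begin{enumerate}
\item[(a)] $\NAE(\rho_k;\rho_l)$ for $k\neq l$;
\item[(b)] $\NAE(b_{i,1};\rho_l)$ for $l\notin\{1,2\}$, and $\NAE(b_{i,k};\rho_l)$ for $k\geq2$ and $l\notin\{1,k\}$;
\item[(c)] $\NAE(b_{i,k};b_{i,1})$ and $\NAE(b_{i,1};b_{i,k})$ for $k\geq2$;
\item[(d)] $\NAE(\rho_2;b_{0,1},\dots,b_{N,1})$;
\item[(e)] $\NAE(e;b_{i,k},\rho_k)$ for $i\geq1$ and $(e,k)\in F_i$.
\end{enumerate}
Call the resulting graph $H$. To obtain $G$, add a fully observed block with new rows $t_1,\dots,t_r,u$ and two new columns $v,v'$. Add also a wire $W_1$ from $\rho_1$ to $t_1v'$, and a wire $W_k$ from $b_{0,k}$ to $t_kv'$ for each $k\geq2$.

The size of $G$ is polynomial. To see that $G$ is $r$-degenerate, delete the guards, the pendants, the remaining columns and rows of the wires, the interior vertices of the paths in the clauses, the rows and columns of the block, and the control edges, in this order. This leaves $G_0$.

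\textit{Proof of item 1.} Put $F_0=\emptyset$. For $0\leq i\leq N$, define \textit{coloring $i$} of the control edges as follows. The edges $\rho_k$ and $b_{i,k}$ get color $k$. For $j\neq i$, the edge $b_{j,1}$ gets color $2$ and the edges $b_{j,k}$ with $k\geq2$ get color $1$. We claim:
\begin{itemize}
\item[($*$)] If data on $H$ is $F_i$-feasible on $G_0$, then for every $\eta>0$ it has a positive factorization in which the control edges are $\eta$-colored according to coloring $i$.
\end{itemize}
We may assume that $\eta$ is small enough for Lemma~\ref{lem:clause}(2) in all clauses. Factor $G_0$ so that $F_i$ is $\eta$-respected, and factor the control edges with the required colors. In (a)--(c), the two edges of each clause have different colors. In (d), the edges $b_{j,1}$ do not all have the same color. In a clause (e) belonging to a mode $F_j$ with $j\neq i$, the edges $b_{j,k}$ and $\rho_k$ have different colors. In a clause (e) belonging to $F_i$ we have $\sh_k(e)<\eta$. So the factorization extends to every clause, which proves ($*$).

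Now let $i\geq1$. In coloring $i$, the wires $W_k$ all start at edges of color $1$. Factor the block by $a_{v'}=\ee_1$, $a_v=\ee_2$ and $a_t=(m_{tv'},m_{tv},1,\dots,1)$ for each of its rows $t$. By Lemma~\ref{lem:perturb}, with the columns first, the block has a positive factorization in which all $t_kv'$ are $\eta$-colored $1$. For small $\eta$, Lemma~\ref{lem:wire}(2) extends the factorization to the wires $W_k$.

\textit{An open set without factorizations.} Choose $\delta<1/(3r^2)$ with $2^{N+1}\delta<\min(\varepsilon,1/2)$. We may take $\mathcal{O}$ open. Consider data on $G$ whose restriction to $G_0$ lies in $\mathcal{O}$, which is $\delta$-sharp on all clauses and wires, and which satisfies
\begin{equation}\label{eq:block}
\frac{m_{uv}}{m_{uv'}}>\frac32\max_k\frac{m_{t_kv}}{m_{t_kv'}}.
\end{equation}
These conditions define an open set $\mathcal{B}$. Suppose that some data in $\mathcal{B}$ has a positive factorization.

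Every control edge is the start of a wire, so it has a color. By Lemma~\ref{lem:clause}(1), the edges of a clause of type (a)--(d) do not all have the same color. By (a) we may permute the coordinates so that $\rho_k$ has color $k$. By (b) and (d), some $b_{i,1}$ has color $1$. By (b) and (c), each $b_{i,k}$ then has color $k$. If $i\geq1$, the clauses (e) show that $F_i$ is $\varepsilon$-respected, contrary to the hypothesis. If $i=0$, the wires $W_k$ give $\sh_k(t_kv')>2/3$, and hence
\[
a_v^k\leq\frac{m_{t_kv}}{a_{t_k}^k}<\frac32\,\frac{m_{t_kv}}{m_{t_kv'}}\,a_{v'}^k\qquad\text{for all }k.
\]
Taking the inner product with $a_u$ contradicts~\eqref{eq:block}. By Remark~\ref{rem:positive}, no data in $\mathcal{B}$ has a factorization.

\textit{A completion of rank at most $r$.} Extend $m^0$ by $m_{t_kv'}=m_{uv'}=1$ and $m_{uv}=2$, and choose $\delta$-sharp data on the clauses and wires. This is possible: first make one backward edge of each clause small, then choose the entries at the guards. Only the entries $m_{t_kv}$ are still undefined. They occur in no frame, and for any values in $(0,1]$ the data lies in $\mathcal{B}$. Put
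\[
a_{v'}=(1,\dots,1,1),\qquad a_v=(1,\dots,1,\tfrac12),\qquad a_u=\big(\tfrac{3}{r-1},\dots,\tfrac{3}{r-1},-2\big).
\]
These vectors satisfy the edges $uv'$ and $uv$. All other vectors will be positive.

Let $\eta<1/2$ be small enough for Lemma~\ref{lem:wire}(2) in $W_1,\dots,W_r$. By ($*$), fix a positive factorization on $H$ that is $\eta$-colored according to coloring $0$. Let $0<\sigma\leq1$. For $J\subseteq[r]$, let $T_J$ be the operation that multiplies the coordinates in $J$ by $\sigma$ for rows and by $1/\sigma$ for columns. It preserves entries and shares. Apply $T_{[r-1]}$ to the factorization on $H$.

Put $J_k=[r-1]\setminus\{k\}$ and $\tau=\eta/r$. Let $a_{t_k}$ have coordinates $\tau\sigma$ in $J_k$, and $r$th coordinate $\tau$ if $k\neq r$. Choose its $k$th coordinate so that the coordinates add up to one. Then the edge $t_kv'$ is satisfied and is $\eta$-colored $k$. Define $m_{t_kv}=\langle a_{t_k},a_v\rangle\in(0,1]$.

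To extend to $W_k$, first apply $T_{J_k}^{-1}$ to the two edges that it connects. The vector at $t_k$ then lies in $[\tau,1]^r$. The vector at the row of the control edge is independent of $\sigma$, except that its $k$th coordinate is multiplied by $\sigma$ if $k<r$. So Lemma~\ref{lem:wire}(3) applies with $K$, and hence $K'$, independent of $\sigma$. Extend to the wire and apply $T_{J_k}$ again.

The inner products of the row vectors with the column vectors now form a completion $M$ of rank at most $r$ of data in $\mathcal{B}$. All entries of $M$ outside row $u$ are positive. Suppose that $r\geq3$, so that every $J_k$ is nonempty. For each column other than $v$ and $v'$, the $r$th coordinate stays bounded as $\sigma\to0$, while some other coordinate tends to infinity. Hence row $u$ is positive as well for small $\sigma$.
\end{proof}

\section{Encoding polynomials}\label{sec:poly}

In this section we prove Theorem~\ref{thm:univ}. We replace $f$ by a system of inequalities with variable coefficients (Section~\ref{sec:system}). Then we realize this system, together with tests of its coefficients, by modes on one pattern (Section~\ref{sec:pattern}).

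\subsection{A system of inequalities}\label{sec:system}

For $x\in[0,1]^\ell$ we write $1-x$ for $(1-x_1,\dots,1-x_\ell)$.

\begin{lemma}\label{lem:product}
From $f$ one can compute in polynomial time integers $1\leq A<D$ and monic monomials $\lambda_1,\dots,\lambda_D$ in variables $z_0,\dots,z_n$, all divisible by $z_0$, such that the polynomial
\[
\Phi=\prod_{i\leq A}(1-\lambda_i)-\prod_{i>A}(1-\lambda_i)
\]
has the following properties for $x\in[0,1]^\ell$.
\begin{enumerate}
\item If $x\in Z_f$, then there is $z'\in[0,1]^{n-\ell}$ such that $\Phi(z_0,1-x,z')>0$ for all $z_0\in(0,1)$.
\item If $x\notin Z_f$, then there is $z_0\in(0,1)$ such that $\Phi(z_0,1-x,z')<0$ for all $z'\in[0,1]^{n-\ell}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $2^L$ exceed the absolute values of the coefficients of $f$, and let $z'=(x',y,\omega_0,\dots,\omega_L)$. Using binary expansions, replace each coefficient $c$ of $f(x',y)$ by a signed sum of the $\omega_j$ that equals $c/2^L$ when $\omega_j=2^{-j}$. Call the result $\tilde f$, and put
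\[
g=\tilde f^2+\sum_{i=1}^\ell(x_i'+z_i-1)^2+(\omega_0-1)^2+\sum_{j<L}(2\omega_{j+1}-\omega_j)^2.
\]
Then $g\geq0$, and $g(1-x,\cdot)$ has a zero in $[0,1]^{n-\ell}$ if and only if $x\in Z_f$. Expand $g=\sum_{i=1}^A\mu_i-\sum_j\nu_j$ into polynomially many monic monomials, allowing repetitions and the monomial $1$. Let $\lambda_i=z_0\mu_i$ for $i\leq A$. Let the remaining $\lambda_i$ be the monomials $z_0\nu_j$ and $A+1$ copies of $z_0^2$.

For $0\leq s<1$ we have $-s+\log(1-s^2)\leq\log(1-s)\leq-s$. So at a zero of $g$ in the cube, and for $0<z_0<1$,
\begin{align*}
\sum_i\log(1-z_0\mu_i)&\geq-z_0\sum_i\mu_i+A\log(1-z_0^2)\\
&=-z_0\sum_j\nu_j+A\log(1-z_0^2)
>\sum_j\log(1-z_0\nu_j)+(A+1)\log(1-z_0^2).
\end{align*}
This proves item 1. If $x\notin Z_f$, then $g(1-x,\cdot)$ has a positive minimum on the cube. Since $\Phi=-z_0g+O(z_0^2)$ uniformly on the cube, item 2 follows.
\end{proof}

We now define a system in positive unknowns of two types. The unknowns of type 1 are $X$, $S$, $X_i$ and $U_{i,h}$, and those of type 2 are $Y$, $Y'$, $Y_i$ and $V_i$. For each $i\in[D]$ write $\lambda_i=z_{j_1}\cdots z_{j_d}$, and put $U_{i,0}=X$ and $U_i=U_{i,d}$. Put also $V_0=V_D$. The inequalities are
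\begin{align}
\alpha\,\frac{S}{X}+\beta\,\frac{Y'}{Y}&<1,\tag{S1}\\
\alpha\,\frac{X_i}{X}+\beta\,\frac{Y_i}{Y}&<1&&(0\leq i\leq n),\tag{S2}\\
\alpha\,\frac{S}{X}+\beta\,\frac{Y_i}{Y}&>1&&(0\leq i\leq\ell),\tag{S3}\\
\alpha\,\frac{U_{i,h}}{U_{i,h-1}}+\beta\,\frac{Y_{j_h}}{Y}&\begin{cases}>1&\text{if }i\leq A\\<1&\text{if }i>A\end{cases}&&(i\in[D],\ h\in[d]),\tag{S4}\\
\alpha\,\frac{U_i}{X}+\beta\,\frac{V_i}{V_{i-1}}&<1&&(i\leq A),\tag{S5}\\
\alpha\,\frac{U_i}{X}+\beta\,\frac{V_{i-1}}{V_i}&>1&&(i>A).\tag{S6}
\end{align}
Every single inequality has its own positive coefficients $\alpha$ and $\beta$. We write $\alpha_*$ for the coefficient $\alpha$ in (S1), and $\beta_i'$ and $\beta_i$ for the coefficients $\beta$ in (S2) and (S3). Put
\[
\xi=(1/\beta_1,\dots,1/\beta_\ell).
\]

\begin{definition}
The coefficients are \textit{admissible} if they are at most $1$ in the inequalities with $<$ and at least $1$ in the inequalities with $>$, with two exceptions. There is no condition on $\alpha_*$, and for $0\leq i\leq\ell$ the condition on $\beta_i'$ is $\beta_i'\leq\beta_i$. They are \textit{strictly admissible} if all these conditions hold strictly.
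\end{definition}

\begin{lemma}\label{lem:system}
\begin{enumerate}
\item If the coefficients are admissible, then $\xi\in(0,1]^\ell$. If moreover $\xi\in Z_f$, then the system has a positive solution.
\item For every $x\in(0,1)^\ell\setminus Z_f$ there is a strictly admissible coefficient vector with $\xi=x$ such that the system has no positive solution for any coefficient vector near it.
\end{enumerate}
\end{lemma}

\begin{proof}
By homogeneity we put $X=Y=1$ throughout.

In item 1 we have $\beta_i\geq1$, so $\xi\in(0,1]^\ell$. Let $\xi\in Z_f$. Choose $S<1$ and $Y'$ small enough for (S1). We claim that there is $z\in(0,1)^{n+1}$ with $\Phi(z)>0$ and
\begin{equation}\label{eq:window}
1-S<\beta_i(1-z_i)<1\qquad(0\leq i\leq\ell).
\end{equation}
First choose $z_0$ satisfying~\eqref{eq:window}; it lies in $(0,1)$. Take the point $(z_0,1-\xi,z')$ of Lemma~\ref{lem:product}(1). Then increase $z_1,\dots,z_\ell$ slightly and move $z'$ slightly into the open cube. This proves the claim.

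Put $Y_i=1-z_i$. Then (S3) holds, and (S2) holds for small $X_i$. By admissibility it is enough to satisfy (S4)--(S6) with all coefficients equal to $1$. Take $U_{i,h}/U_{i,h-1}$ slightly larger than $z_{j_h}$ if $i\leq A$, and slightly smaller if $i>A$. Then (S4) holds and each $U_i$ is close to $\lambda_i(z)<1$. Hence
\[
\prod_{i\leq A}(1-U_i)>\prod_{i>A}(1-U_i)>0.
\]
So there are positive numbers $\theta_i$ with $\theta_i<1-U_i$ for $i\leq A$, with $\theta_i>1-U_i$ for $i>A$, and with $\prod_{i\leq A}\theta_i=\prod_{i>A}\theta_i$. Use them as the ratios of type 2 in (S5) and (S6). The equality of the two products ensures that $V_D=V_0$.

For item 2, take $z_0$ from Lemma~\ref{lem:product}(2) and put $x_0=1-z_0$. Suppose that the system is solvable along a sequence of coefficient vectors in which $\alpha_*\to\infty$, both $\beta_i$ and $\beta_i'$ tend to $1/x_i$ for $0\leq i\leq\ell$, and all other coefficients tend to $1$. By (S1), $S\to0$. By (S2) and (S3), $Y_i\to x_i$ for $i\leq\ell$. By (S2) we may pass to a subsequence on which the other $Y_i$ converge in $[0,1]$. Thus $(1-Y_i)_i$ tends to a point $z=(z_0,1-x,z')$ with $z'\in[0,1]^{n-\ell}$.

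By (S4) we have $\liminf U_i\geq\lambda_i(z)$ for $i\leq A$ and $\limsup U_i\leq\lambda_i(z)$ for $i>A$. By (S5) and (S6),
\[
\limsup\frac{V_i}{V_{i-1}}\leq1-\lambda_i(z)\quad(i\leq A),\qquad
\liminf\frac{V_{i-1}}{V_i}\geq1-\lambda_i(z)\quad(i>A).
\]
The product of the ratios on the left equals the product of the ratios on the right. Hence $\Phi(z)\geq0$, a contradiction.

It follows that there is $\theta>0$ such that the system is unsolvable whenever $\alpha_*>1/\theta$ and the other coefficients differ from their limits by less than $\theta$. Since $1/x_i>1$, this open set contains a strictly admissible vector with $\beta_i=1/x_i$ for $0\leq i\leq\ell$.
\end{proof}

\subsection{The pattern}\label{sec:pattern}

We construct a graph $G_0$. It has a row $o$, a row for each unknown, denoted by the same letter, and an edge $uv$ with a new row $u$ and a new column $v$ for each inequality. We call these vertices \textit{nodes} and these edges \textit{inequality edges}. The nodes are connected by \textit{links}. These are paths with new interior vertices, of length $6$ between two rows and of length $7$ between a row and a column.

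There is a link from $o$ to each unknown. Further, let $Q/Q'$ be the ratio of type $k\in\{1,2\}$ in the inequality with edge $uv$. For this ratio we add two directed \textit{links of type $k$}:
\[
u\to Q\ \text{ and }\ Q'\to v\quad\text{if the inequality is }<,\qquad
Q\to u\ \text{ and }\ v\to Q'\quad\text{if it is }>.
\]
Deleting the interiors of the links leaves a matching and isolated vertices, so $G_0$ is $2$-degenerate.

Data on $G_0$ determines the coefficients of the system as follows. The coefficient $c$ of the ratio $Q/Q'$ is the weight of the directed cycle
\begin{equation}\label{eq:cycle}
o\to Q'\to v\to u\to Q\to o,
\end{equation}
which consists of four links, each traversed in the direction shown here, and the edge $uv$. It is a cycle because $Q\neq Q'$. The link between $u$ and $Q$ lies on only one of these cycles. Hence every positive coefficient vector arises from some data.

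Each admissibility condition has the form $w(C)\geq1$ for a directed cycle $C$, which we call a \textit{test cycle}. For $c\geq1$ it is the cycle~\eqref{eq:cycle}, and for $c\leq1$ it is its reverse. For $\beta_i'\leq\beta_i$ it is the cycle
\[
Y\to v\to u\to Y_i\to u'\to v'\to Y
\]
of weight $\beta_i/\beta_i'$, where $uv$ and $u'v'$ are the edges of the $i$th inequalities in (S3) and (S2).

For each test cycle $C$, let the mode $F_C$ forbid all colors other than $1$ on the forward edges of $C$. Let the mode $F_*$ forbid all colors other than $k$ on the forward edges of the links of type $k$, for $k=1,2$, and all colors other than $1$ and $2$ on the inequality edges.

\begin{lemma}\label{lem:core}
Let $m$ be data on $G_0$.
\begin{enumerate}
\item The data $m$ has a positive factorization.
\item If its coefficients are not admissible, then $m$ is $F_C$-feasible for some test cycle $C$.
\item If the system with its coefficients has a positive solution, then $m$ is $F_*$-feasible.
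\item Suppose that its coefficients are strictly admissible and that the system has no positive solution for any nearby coefficients. Then there is $\varepsilon>0$ such that no data near $m$ has a positive factorization that $\varepsilon$-respects $F_*$ or one of the $F_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequality edges are disjoint, so there are positive vectors at the nodes that satisfy them, with any prescribed positive shares. By the last statement of Lemma~\ref{lem:path}, such vectors extend to every link on which no color is prescribed. This proves item 1.

For item 2, choose a test cycle with $w(C)<1$, and direct its links along $C$. Prescribe positive shares for the inequality edges on $C$, with first share close to one. For any choice of $\varphi_1$ at the nodes of $C$ that is consistent with these shares, the product of the first slacks of the links of $C$ is close to $1/w(C)>1$. Going around $C$, we can therefore choose $\varphi_1$ so that each of these slacks exceeds one. Complete the vectors at the nodes so that all inequality edges are satisfied, with the prescribed shares on $C$. Extend to the links of $C$ by case 2 of Lemma~\ref{lem:path}, and to the other links as in item 1.

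For items 3 and 4, consider positive vectors at the nodes that satisfy the inequality edges. Define the \textit{value} of an unknown $Q$ of type $k$ to be $\widehat Q=w(o\to Q)\,\varphi_k(Q)$. Let $Q/Q'$ be the ratio of type $k$ in the inequality with edge $uv$. Let $c$ be its coefficient, and let $P,P'$ be its two links. From $\varphi_k(u)/\varphi_k(v)=m_{uv}\sh_k(uv)$ and the definition~\eqref{eq:cycle} of $c$ we obtain
\begin{equation}\label{eq:key}
\sh_k(uv)=c\,\frac{\widehat Q}{\widehat Q'}\,\big(\gamma_k(P)\gamma_k(P')\big)^{\pm1},
\end{equation}
with exponent $+1$ if the inequality is $<$ and exponent $-1$ if it is $>$.

For item 3, choose positive vectors at the unknowns whose values form a solution. For each inequality choose positive shares with sum one such that the shares with $k\geq3$ are less than $\varepsilon$, and the first two shares are larger than the two terms of the inequality if it is $<$, and smaller than them if it is $>$. This is possible because the inequality is strict. Realize these shares at $u$ and $v$. By~\eqref{eq:key}, $\gamma_k(P)\gamma_k(P')>1$ for $k=1,2$. Multiplying $\varphi_k(u)$ and $\varphi_k(v)$ by a common factor preserves the shares and changes the two slacks by reciprocal factors. So we may assume that both slacks exceed one. Case 2 of Lemma~\ref{lem:path} extends the vectors to the links of types 1 and 2 so that $F_*$ is $\varepsilon$-respected. Extend to the links at $o$ as in item 1.

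For item 4, let $\varepsilon<1/r$ and put $\kappa=1-r\varepsilon$. If a positive factorization $\varepsilon$-respects $F_C$, then~\eqref{eq:slack} gives $w(C)\leq\kappa^{-|C|}$, where $|C|$ is the length of $C$. By strict admissibility this is impossible for small $\varepsilon$ and data near $m$.

Suppose that a positive factorization $\varepsilon$-respects $F_*$. A link has at most four forward edges, so every link of type $k$ has $k$th slack at least $\kappa^4$ by~\eqref{eq:slack}. Every inequality edge satisfies $\kappa<\sh_1+\sh_2\leq1$. By~\eqref{eq:key}, the left-hand side of an inequality, evaluated at the values of the unknowns, is at most $\kappa^{-8}$ if the inequality is $<$, and greater than $\kappa^9$ if it is $>$. So these values solve the system after its coefficients are multiplied by $\kappa^{9}$ or $\kappa^{-9}$, respectively. For small $\varepsilon$ and data near $m$, this contradicts the hypothesis.
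\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:univ}]
Apply Proposition~\ref{prop:modes} to $G_0$ with the modes $F_*$ and $F_C$, and let $E$ be the resulting pattern. It is $r$-degenerate and is computed in polynomial time. The coordinates $1/\beta_i$ of $\xi$ are weights of cycles of $G_0$, and hence Laurent monomials in the observed entries.

Suppose that a positive $M_E$ is not $r$-completable. By Proposition~\ref{prop:modes}(1), its restriction to $G_0$ is feasible for none of the modes. By Lemma~\ref{lem:core}(2) its coefficients are admissible, and by Lemma~\ref{lem:core}(3) the system has no positive solution. Lemma~\ref{lem:system}(1) gives $\xi(M_E)\in[0,1]^\ell\setminus Z_f$.

Conversely, let $x\in(0,1)^\ell\setminus Z_f$. Choose data $m^0$ on $G_0$ whose coefficients are those of Lemma~\ref{lem:system}(2). By items 1 and 4 of Lemma~\ref{lem:core}, it satisfies the hypotheses of Proposition~\ref{prop:modes}(2). That proposition provides the matrix $M$.
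\end{proof}

If zero entries are allowed, a frame can force shares to vanish exactly, and Lemma~\ref{lem:wire}(2) no longer holds. The following case therefore remains open here.

\begin{question}\label{q:zeros}
For fixed $r\geq3$, do \textup{(P1)}, \textup{(P3)} and \textup{(P4)} remain $\AER$-complete when ``positive'' is replaced by ``nonnegative''?
\end{question}

\end{document}
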